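# Greedy is optimal at constant sensitivity: A tight 1/2 threshold for maximum matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of a matching algorithm is the expected number of output edges that change when one input edge is deleted. Random greedy is a $1/2$-approximation with constant sensitivity, and it has been open whether any better ratio is possible at constant sensitivity. We prove that none is. For every $\delta>0$, each randomized $(1/2+\delta)$-approximation has sensitivity at least $\log^{(k)}n$, the $k$-fold iterated logarithm, with $k=O(\delta^{-4})$. This holds on bipartite graphs and regardless of running time. We also show that iterated logarithms are the correct scale: for every $k$, a polynomial-time algorithm attains ratio $1/2+e^{-3(k+1)}$ on general graphs with sensitivity $O_k(\log^{(k)}n)$. Both proofs control Jacobians by their column sums, and the second uses the column balance in Nair's proof that softmax is $1/2$-Lipschitz.

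## 1 Introduction

Matchings assign clients to servers, advertisements to slots, and records in one database to records in another. The underlying graph is often noisy or changing, and every reassignment has a cost. One therefore wants a large matching that moves little when the graph moves little.

Varma and Yoshida (2021) and Yoshida and Zhou (2021) formalized this requirement. The *sensitivity* of a randomized algorithm $\mathcal A$ on $n$-vertex graphs is
$$
\max_{G}\ \max_{e\in E(G)}\ \min\ \mathbb E\,\big|\mathcal A(G)\,\triangle\,\mathcal A(G-e)\big|, \tag{1}
$$
where the minimum is over couplings of the two outputs. The greedy algorithm with a random edge order has approximation ratio $1/2$ and sensitivity $O(1)$ (Censor-Hillel et al., 2016; Varma and Yoshida, 2021).

Much less is known above $1/2$. Yoshida and Zhou (2021) stated a $(1-\varepsilon)$-approximation with sensitivity depending only on $\varepsilon$, but Yoshida and Zhang (2025) found a flaw in its analysis. The latter authors obtain sensitivity $\Delta^{O(1/\varepsilon)}$ for maximum degree $\Delta$, and $\sqrt n\,(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ in general. The $\Omega(\log^* n)$ lower bound of Yoshida and Zhou applies only to deterministic algorithms, and the randomized lower bounds of Fleming and Yoshida (2024) concern other problems. These works leave the best ratio at constant sensitivity anywhere between $1/2$ and $1$.

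Our upper bound uses an observation of Nair (2025). In each column of the softmax Jacobian, the absolute off-diagonal entries add up to the diagonal entry, and this gives a Lipschitz bound independent of the dimension. Sensitivity is also an $\ell_1$ Lipschitz condition, so the same column-by-column accounting applies to it. Our contributions are the following.

- We prove that every ratio above $1/2$ forces unbounded sensitivity, so the threshold is exactly $1/2$.
- We beat $1/2$ with sensitivity as small as any fixed iterated logarithm. Thus the lower bound cannot be replaced by one fixed iterated logarithm that is valid for all ratios above $1/2$.
- We deduce the same barrier for history-independent dynamic matching and for Lipschitz continuous weighted matching.

## 2 Preliminaries

Graphs are simple and have labelled vertices, and $\nu(G)$ is the maximum matching size. Logarithms are natural, $\log^{(0)}n=n$, and $\log^{(k)}n=\log\log^{(k-1)}n$.

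**Definition 2.1 (Approximation ratio).** An algorithm is an *$\alpha$-approximation* if it outputs a matching of $G$ with expected size at least $\alpha\nu(G)$ for every $G$.

**Definition 2.2 (Fractional matching).** For nonnegative edge weights $z$, the *load* of a vertex is the sum of its incident weights, and $|z|$ is the total weight. We call $z$ a *fractional matching* if all loads are at most $1$.

A fractional matching in a bipartite graph satisfies $|z|\le\nu(G)$. The same holds in any graph if every set of $2s+1$ vertices spans weight at most $s$ (Edmonds, 1965).

Write $\sigma_\lambda(x)_i=e^{\lambda x_i}/\sum_j e^{\lambda x_j}$ for softmax and $\phi(t)=1/(1+e^{-t})$ for its two-class form. Note that $0\le(\log\phi)'\le1$. The matrix norm $\|\cdot\|_1$ is the largest absolute column sum. We use two published results.

**Lemma 1 (Nair, 2025, Theorem 1).** *For all $x$ and $1\le p\le\infty$, the Jacobian of softmax satisfies $\|J_{\sigma_\lambda}(x)\|_p\le\lambda/2$.*

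**Lemma 2 (Yoshida and Zhang, 2025, Theorem 1.1).** *For fixed $\varepsilon\in(0,1)$ and $D\ge2$, graphs of maximum degree at most $D$ admit a polynomial-time $(1-\varepsilon)$-approximation with sensitivity $D^{O(1/\varepsilon)}$.*

## 3 Main Results

We first give two Jacobian estimates. In the first, edges receive softmax weights determined by the loads of their endpoints. The Jacobian has the same column balance as that of softmax, which makes the loads stable at every temperature.

**Proposition 1 (Softmax load equations).** *Let $G=(V,E)$ have $n$ vertices, and let $\beta>0$, $c\in[0,1]^E$ and $\rho(t)=1-t/2$. For $y\in[0,2]^V$ define*
$$
x_{uv}(y)=c_{uv}\,\phi\big(\beta(1-y_u-y_v)\big)\rho(y_u)\rho(y_v),\qquad
\Psi(y)_v=y_v-\sum_{e\ni v}x_e(y).
$$

*(a) On $[0,2]^V$ we have $\|\Psi(y)-\Psi(y')\|_1\ge\|y-y'\|_1$ and $\|J_\Psi(y)^{-1}\|_1\le1$.*

*(b) For each $b\in[0,2]^V$, the equation $\Psi(y)=b$ has exactly one solution in $[0,2]^V$.*

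The second estimate turns a bound on column sums into an obstruction. It provides a random colouring whose bichromatic edges contain nearly perfect matchings, although no Lipschitz map can put much weight on those edges.

**Proposition 2 (A colouring that Lipschitz maps cannot follow).** *For every integer $C\ge2$ and $\eta\in(0,1)$ there is a constant $A$ with the following property. For each $\Lambda\ge1$ there are a set $X$ with $\log|X|\le A\Lambda^2$, a bipartite graph $H\subseteq X\times X$, and a random colouring $\chi:X\to\mathbb Z_C$ such that:*

*(a) For every $r\in\mathbb Z_C$, the edges $(x,x')\in H$ with $\chi(x')-\chi(x)=r$ contain a matching of expected size at least $(1-\eta)|X|$.*

*(b) Let $F$ map colourings to fractional matchings of $H$. If recolouring one point changes $F$ by at most $\Lambda$ in $\ell_1$, then*
$$
\mathbb E\sum_{(x,x')\in H:\ \chi(x)\ne\chi(x')}F(\chi)_{x,x'}\le\eta|X|.
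$$

We combine several such colourings according to a finite pattern. The pattern is a version of the *blueprints* of Assadi, Jiang and Xiang (2026a).

**Definition 3.1 (Template).** Let $P=\Omega\times\mathbb Z_C^T$, where $\Omega$ is a finite set of labels. Take a left and a right copy of $P$, and call their elements *types*. For $u=(\omega,u_1,\dots,u_T)$ put $u_{<t}=(\omega,u_1,\dots,u_{t-1})$. A *template* consists of relations $\sim_1,\dots,\sim_T$ between left and right prefixes, a set $Y$ of types, and a set $N$ of disjoint left–right pairs of types, such that:

1. If $u_{<t}\sim_t v_{<t}$ and $u_s=v_s$ for all $s\ge t$, then $u\in Y$ or $v\in Y$.
2. Each $(u,v)\in N$ avoids $Y$, and has some $t$ with $u_{<t}\sim_t v_{<t}$ and $u_s=v_s$ for all $s>t$.

**Lemma 3 (Nearly balanced templates).** *For every odd $q\ge5$ there is a template with $T=q^4$ and $|N|\ge(1-4/q)|Y|>0$.*

From a template we build a graph whose maximum matching has normalized size at least about $|Y|+|N|$. Proposition 2 confines an algorithm of low sensitivity to about $|Y|$. This gives our main theorem, proved in Appendix A.4.

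**Theorem 1 (The threshold is 1/2).** *Let $0<\delta\le1/2$ and $k=\lceil(6/\delta)^4\rceil$. For all sufficiently large $n$, every $(1/2+\delta)$-approximation on $n$-vertex bipartite graphs has sensitivity at least $\log^{(k)}n$.*

This bound grows very slowly, and one might expect the truth to be $\log n$ or $\log\log n$ as soon as the ratio exceeds $1/2$. The next theorem, proved from Proposition 1 in Appendix A.5, rules that out.

**Theorem 2 (Iterated logarithms suffice).** *For every integer $k\ge1$ and all sufficiently large $n$, there is a $\big(1/2+e^{-3(k+1)}\big)$-approximation on all $n$-vertex graphs with sensitivity $O_k(\log^{(k)}n)$. For fixed $k$ it runs in polynomial time.*

*Remark.* The closest constructions come from streaming and dynamic algorithms. Assadi, Jiang and Xiang (2026a,b) introduced blueprints and used them to show that greedy is optimal for single-pass semi-streaming. Blueprints that reach $1/2$, and the use of random walks to build them, are their ideas. We claim no novelty for Lemma 3 and prove it only to have the exact form we need. Their theorem restricts memory, whereas our algorithms see the entire graph. Proposition 2 supplies the missing obstruction. Its colouring by a linear form follows Fischer et al. (2002), and its integration by parts is a fingerprinting argument in the style of Dwork et al. (2015). The pendant edges in Theorem 1 follow Goel et al. (2012). The algorithm of Theorem 2 is a softmax version of the hierarchical edge-degree constrained subgraphs of Behnezhad and Khanna (2022), with edge sampling as in Bernstein (2020). A ratio of the form $1/2+2^{-O(k)}$ is known for that hierarchy. What is new here is the sensitivity bound.

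**Example (One round).** Take $T=1$, $C=2$ and one label, with the two prefixes related. Let $Y$ consist of the left type $1$ and the right type $0$, and let $N$ pair the other two types. Then $|Y|/(|Y|+|N|)=2/3$. With this template, the proof of Theorem 1 shows that each ratio above $2/3$ requires sensitivity $\Omega(\sqrt{\log n})$.

## 4 Implications of the 1/2 Threshold

### 4.1 Sensitivity independent of the graph size

Theorem 1 and the guarantee for random greedy give a complete characterization.

**Corollary 1.** *For $\alpha\in(0,1]$, an $\alpha$-approximation with sensitivity bounded independently of $n$ exists if and only if $\alpha\le1/2$.*

In particular, no other algorithm can recover the guarantee stated by Yoshida and Zhou (2021), even with $1-\varepsilon$ replaced by $0.51$.

### 4.2 History-independent dynamic matching

A dynamic algorithm is *history independent* if the law of its matching depends only on the current graph. Its matchings before and after an edge deletion form a coupling as in (1). Hence its worst-case expected number of changes per update is at least its sensitivity.

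**Corollary 2.** *No history-independent algorithm maintains a $(1/2+\delta)$-approximate matching with $O_\delta(1)$ expected changes in every update.*

The dynamic greedy algorithm of Censor-Hillel et al. (2016) therefore has the best possible ratio in this class.

### 4.3 Lipschitz continuous weighted matching

Kumabe and Yoshida (2023) consider nonnegative weights $w$ and represent an output $M$ by the vector $(w_e\mathbf 1_{e\in M})_e$. An algorithm is $L$-Lipschitz if its outputs for $w$ and $w'$ can be coupled at expected $\ell_1$ distance at most $L\|w-w'\|_1$. They obtain ratio $1/8-\varepsilon$ with $L=O(1/\varepsilon)$. Running an $L$-Lipschitz algorithm on a complete graph with $0/1$ weights, and discarding output edges of weight zero, gives sensitivity at most $L$.

**Corollary 3.** *No $(1/2+\delta)$-approximation for maximum weight matching has a Lipschitz constant bounded independently of $n$.*

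## Conclusion

We showed that $1/2$ is the best approximation ratio for maximum matching at constant sensitivity. For each small fixed $\delta$, the optimal sensitivity at ratio $1/2+\delta$ lies between two iterated logarithms of $n$. We have not determined the exact number of iterations, which our theorems place between $\Omega(\log(1/\delta))$ and $O(\delta^{-4})$.

### Broader Impact Statement

The results are theoretical and asymptotic. Their constants are far too large to guide the choice of an algorithm at practical input sizes.

## A Appendix

### A.1 Proof of Proposition 1

Write $J_\Psi=I+Q$. For an edge $uv$ we have $Q_{vu}=-\partial x_{uv}/\partial y_u\in[0,\beta+1]$. The other off-diagonal entries vanish, and
$$
Q_{uu}=\sum_{v\ne u}Q_{vu}.
$$
Put $\tau=1/(1+n(\beta+1))$ and $\Phi(y)=y-\tau(\Psi(y)-b)$. Column $u$ of $J_\Phi$ has absolute sum $(1-\tau-\tau Q_{uu})+\tau Q_{uu}=1-\tau$.

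On $[0,2]^V$ we have $\Phi(y)_v\ge0$. Since $\sum_{e\ni v}x_e\le n(2-y_v)/2$, we also have
$$
2-\Phi(y)_v\ge(1-\tau-\tau n/2)(2-y_v)\ge0.
$$
Thus $\Phi$ is an $\ell_1$ contraction of the box into itself, and Banach's theorem gives (b). Part (a) follows from $\tau(\Psi-b)=\mathrm{id}-\Phi$ and the triangle inequality. ∎

### A.2 Proof of Proposition 2

**Construction.** Put $\gamma=\eta/9$. Call a real number *clear* if it is at distance at least $\gamma$ from $\frac12+\mathbb Z$. Define a distribution on $\mathbb Z_C$ by
$$
p(t)=\sigma_\lambda\Big(\big(\cos(2\pi(t-c)/C)\big)_{c\in\mathbb Z_C}\Big).
$$
For clear $t$, the nearest integer modulo $C$ has the largest logit, with a gap bounded away from zero. Fix $\lambda=\lambda(C,\gamma)$ so that this colour has probability at least $1-\gamma$. Lemma 1 gives
$$
\|p'(t)\|_1\le\pi\lambda. \tag{2}
$$

Let $m=\lceil C(1+2\lambda\Lambda)/\gamma^3\rceil$ and $b=\lceil2C/\gamma^2\rceil m$. Let $X=\{\pm1\}^{Cmb}$, with coordinates divided into $Cm$ blocks of size $b$. Then $\log|X|\le A\Lambda^2$ for some $A=A(C,\eta)$. Let $H$ contain all pairs at Hamming distance at most $Cm$.

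Draw a standard Gaussian vector $a$ and an independent uniform $\theta\in[0,1]$. With $\kappa=\mathbb E|a_1|=\sqrt{2/\pi}$, set
$$
g(x)=\theta+\frac{\langle a,x\rangle}{2\kappa m}.
$$
Given $g$, draw the colours $\chi(x)\sim p(g(x))$ independently.

Call $x$ *good* if $g(x)$ is clear and $\chi(x)$ is its nearest integer modulo $C$, and *bad* otherwise. Each point is bad with probability at most $3\gamma$. Two facts follow from the definitions.

- **(F1)** Any fractional matching of $H$, even one depending on $g$ and $\chi$, has expected weight at most $6\gamma|X|$ on edges with a bad endpoint.
- **(F2)** If $x,x'$ are good and $|g(x')-g(x)-r|<2\gamma$ for an integer $r$, then $\chi(x')-\chi(x)\equiv r \pmod C$.

**Proof of (a).** For $r=0$ use the pairs $(x,x)$. Now let $1\le r<C$. Choose a set $I$ by taking one uniform coordinate from each of the first $rm$ blocks. Choose $x$ uniformly subject to $a_ix_i<0$ for $i\in I$, and flip the coordinates in $I$ to obtain $x'$. Let $z$ be $|X|$ times the law of $(x,x')$ given $a$.

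The load of a left point $x$ is $\prod_{j\le rm}(2n_j/b)$, where $n_j$ counts the coordinates in block $j$ with $a_ix_i<0$. For uniform $x$ this load has mean $1$ and variance
$$
(1+1/b)^{rm}-1\le e^{\gamma^2/2}-1\le\gamma^2.
$$
The same holds on the right. Removing all excess load therefore leaves a fractional matching $z'\le z$ of weight at least $(1-2\gamma)|X|$.

The increment $g(x')-g(x)=\sum_{i\in I}|a_i|/(\kappa m)$ has mean $r$ and variance at most $C/m$. By Chebyshev's inequality, the edges on which it differs from $r$ by at least $2\gamma$ have expected $z$-weight at most $\gamma|X|$. Delete these edges, and those with a bad endpoint, from $z'$. By (F1) and (F2), expected weight at least $(1-9\gamma)|X|$ remains, all on edges with colour difference $r$. Since $H$ is bipartite, (a) follows.

**Proof of (b).** For $e=(x,x')$ put
$$
c_e=\frac{x'-x}{2\kappa m},\qquad t_e=\langle a,c_e\rangle=g(x')-g(x),\qquad f_e=\mathbb E[F(\chi)_e\mid g].
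$$
The vector $f$ is a smooth function of $(g(w))_{w\in X}$, and $\sum_ef_e\le|X|$. Column $w$ of its Jacobian $J$ is
$$
\sum_{c\in\mathbb Z_C}p_c'(g(w))\Big(\mathbb E[F\mid g,\chi(w)=c]-\mathbb E[F\mid g,\chi(w)=0]\Big),
$$
because $\sum_cp'_c=0$. Each difference has $\ell_1$ norm at most $\Lambda$, so (2) gives $\|J\|_1\le\pi\lambda\Lambda$.

An edge changes at most $Cm$ coordinates, and $\|w\|_\infty=1$ for $w\in X$. Hence
$$
\|c_e\|_2^2\le\frac{2C}m,\qquad \frac{|\langle c_e,w\rangle|}{2\kappa m}\le\frac Cm .
$$
Gaussian integration by parts in $a$ gives
$$
\mathbb E[t_e\tanh(t_e)f_e]
=\|c_e\|_2^2\,\mathbb E[\tanh'(t_e)f_e]
+\mathbb E\Big[\tanh(t_e)\sum_wJ_{ew}\frac{\langle c_e,w\rangle}{2\kappa m}\Big].
$$
The function $t\tanh t$ is nonnegative, and it is at least $2\gamma^2$ when $|t|\ge2\gamma$. Summing over $e$, we obtain
$$
2\gamma^2\,\mathbb E\sum_{e:\,|t_e|\ge2\gamma}f_e\le\frac{C(2+\pi\lambda\Lambda)}m|X|\le2\gamma^3|X|.
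$$
By (F2), a bichromatic edge has $|t_e|\ge2\gamma$ or a bad endpoint. With (F1), the expected bichromatic weight is at most $7\gamma|X|\le\eta|X|$. ∎

### A.3 Proof of Lemma 3

**Construction.** Put $T=q^4$ and $Q=4q^{10}$. A *site* is a pair $(z,i)$ with height $z\in\{1,\dots,q-1\}$ and index $i\in[Q]$. A *symbol* is a table assigning to each site a step $\pm1$ and a new index. Identify the set of symbols with $\mathbb Z_C$ arbitrarily, and let $\Omega=[T]\times[Q]$.

A type $u$ with label $(t_0,i_0)$ describes a walk. At time $t_0$ the walk is at $(1,i_0)$ for a left type and at $(q-1,i_0)$ for a right type. It moves from time $t$ to time $t+1$ according to the table $u_t$, and stops at height $0$ or $q$. For a uniform type, the height is a simple random walk and the indices are independent and uniform.

A left walk *succeeds* if it stops at $0$ by time $T+1$. A right walk succeeds if it stops at $q$ by that time. Let $Y$ be the nonempty set of unsuccessful types. Declare $u_{<t}\sim_tv_{<t}$ if the two walks occupy the same site at time $t$. If they also have the same symbols from $t$ onward, they move together and cannot both succeed. This is condition 1.

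A simple random walk started at $j$ leaves $(0,h)$ through $h$ with probability $j/h$, and its mean exit time is $j(h-j)$. Since the starting time is uniform,
$$
|Y|/|P|\le2(1/q+q/T)=2/q+2/q^3. \tag{3}
$$

**The pairs.** Classify each successful left type by $(z,t,i,s)$. Here $z$ is its maximum height, $t$ is its first time at that height, $i$ is its index at that time, and $s=(u_{t+1},\dots,u_T)$. Classify successful right types in the same way using the minimum height. Form $N$ by pairing as many left and right types as possible within each class. Condition 2 then holds.

The left class $(z,t,i,s)$ has size
$$
\frac{|P|}{TQC^{T-t}}\;h_{z,t}\,\psi_{z,t}(s).
$$
Here $h_{z,t}$ is the probability that a walk from $1$ reaches $z$ before $0$ within $t-1$ steps. The factor $\psi_{z,t}(s)$ is the probability, over $u_t$, that a walk at $(z,i)$ at time $t$ with suffix $s$ succeeds without exceeding height $z$. It does not depend on $i$. By reflection, the right class satisfies the same formula with $h_{z,t}$ replaced by $h_{q-z,t}$, and $\psi_{z,t}$ replaced by a function of $s$ distributed as $\psi_{q-z,t}$.

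For uniform $s$, the second moment of $\psi_{z,t}$ is the probability that this event occurs for two walks with independent symbols at time $t$ and a common suffix. These can be coupled with fully independent walks until their indices agree at a later time, which happens with probability at most $T/Q$. Hence $\operatorname{Var}\psi_{z,t}\le T/Q$. Writing $\alpha_{z,t}=h_{z,t}\,\mathbb E\psi_{z,t}$, we get
$$
\frac{|N|}{|P|}\ge\sum_{z=1}^{q-1}\frac1T\sum_{t=1}^T\min(\alpha_{z,t},\alpha_{q-z,t})-2q\sqrt{T/Q}.
$$

Without time limits, the two factors of $\alpha_{z,t}$ would be $1/z$ and $1/(z+1)$. Let $\tau$ be the exit time of $(0,z)$ from $1$, and let $\tau'$ be the exit time of $(0,z+1)$ from $z$. Then
$$
0\le\frac1{z(z+1)}-\alpha_{z,t}\le\Pr(\tau\ge t)+\frac1z\Pr(\tau'>T+1-t).
$$
The right side sums over $t$ to at most $\mathbb E\tau+\mathbb E\tau'/z=z$. Therefore
$$
\frac{|N|}{|P|}\ge2\sum_{z=(q+1)/2}^{q-1}\frac1{z(z+1)}-\frac{q^2}T-2q\sqrt{T/Q}
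=\frac4{q+1}-\frac2q-\frac2{q^2}\ge\frac2q-\frac6{q^2}.
$$
Together with (3), this gives $|N|\ge(1-4/q)|Y|$. ∎

### A.4 Proof of Theorem 1

Let $q$ be the least odd integer with $q\ge4/\delta$, and take the template of Lemma 3. Then $T+1\le k$ and $|N|\ge(1-\delta)|Y|$. Since $(1/2+\delta)(2-\delta)>1$, we can fix $\eta\in(0,1)$ with
$$
(1/2+\delta)\big(|Y|+(1-\eta)|N|\big)>|Y|+T\eta|P|. \tag{4}
$$
Suppose that $\mathcal A$ is a $(1/2+\delta)$-approximation with sensitivity at most $L=\log^{(T+1)}n$.

**The graph.** For $t=T,T-1,\dots,1$, apply Proposition 2 with
$$
\Lambda_t=2Ld_t,\qquad d_t=1+|P|\sum_{s>t}|X_s|.
$$
This gives $(X_t,H_t,\chi_t)$, and we take the colourings to be independent. Put $X=\prod_tX_t$.

The *core vertices* are a left and a right copy of $X\times P$. The *type* of $(x,u)$ is obtained from $u$ by adding $\chi_t(x_t)$ to $u_t$ for every $t$. Thus each type occurs exactly once over each $x$. Join the left vertex $(x,u)$ to the right vertex $(x',v)$ by a *round-$t$ edge* if

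- $(x_t,x'_t)\in H_t$, and $x_s=x'_s$ for all $s\ne t$;
- $u_s=v_s$ for all $s\ge t$;
- the prefixes of the two types are related by $\sim_t$.

An edge arising in several rounds is included once. Give each core vertex a private extra vertex, and join the two exactly when the type of the core vertex lies in $Y$. The resulting random graph $G$ is bipartite, and its vertex set and bipartition do not depend on the colourings.

**Its size.** Put $n_t=L\prod_{s\ge t}|X_s|$, so that $n_{T+1}=L$. We have $\log|X_t|=O_\delta(n_{t+1}^2)$. For large $L$ this gives $n_t^4\le\exp(n_{t+1}^4)$, and also $L^4\le e^L$. By the choice of $L$, it follows that $4|P||X|\le n_1^4\le n$. Add isolated vertices to reach exactly $n$.

**The optimum.** Let $(\bar u,\bar v)\in N$ satisfy condition 2 at round $t$. Take the matching of $H_t$ with colour difference $\bar v_t-\bar u_t$ given by Proposition 2(a). Extend each of its edges $(x_t,x'_t)$ by all common choices of the other coordinates. The vertices of type $\bar u$ over $x$ and of type $\bar v$ over $x'$ are then joined by a round-$t$ edge. Over all pairs in $N$, these edges are disjoint from each other and from the $|Y||X|$ pendant edges. Hence
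$$
\mathbb E\,\nu(G)\ge\big(|Y|+(1-\eta)|N|\big)|X|. \tag{5}
$$

**The algorithm.** At most $|Y||X|$ output edges touch a core vertex with type in $Y$. By condition 1, every other output edge is, for some $t$, a round-$t$ edge with $\chi_t(x_t)\ne\chi_t(x'_t)$.

Fix $t$ and all colourings except $\chi_t$, and put $W=|P||X|/|X_t|$. For $(w,w')\in H_t$, let $F(\chi_t)_{w,w'}$ be $1/W$ times the expected number of output edges joining a left core vertex with $x_t=w$ to a right core vertex with $x'_t=w'$. This is a fractional matching of $H_t$.

Recolouring one point of $X_t$ changes the types of $2W$ core vertices. It does not affect the edge conditions of rounds $s\le t$. Each affected vertex has at most $d_t$ potential edges that are pendant or belong to later rounds. So at most $2Wd_t$ edges of $G$ change.

By (1), one edge change moves the vector of output probabilities by at most $L$ in $\ell_1$. Therefore $F$ changes by at most $2Ld_t=\Lambda_t$. By Proposition 2(b), the expected number of bichromatic round-$t$ output edges is at most $W\eta|X_t|=\eta|P||X|$. Summing over $t$,
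$$
\mathbb E|\mathcal A(G)|\le\big(|Y|+T\eta|P|\big)|X|.
$$
With (4) and (5), this contradicts the approximation guarantee. ∎

### A.5 Proof of Theorem 2

Write $\nu=\nu(G)$, and fix the constants
$$
\theta=e^{-3(k+1)},\quad \zeta=(k+1)\theta,\quad \varepsilon=\zeta/5,\quad B=4k/\varepsilon^2,\quad R=2^{k+2}B,\quad D=\lceil8R/\varepsilon\rceil.
$$
Note that $\zeta<1/100$. Set $\beta_j=(k+2)\varepsilon^{-1}\log^{(j)}n$. For large $n$ we have $\beta_1\ge\dots\ge\beta_k\ge e^2$.

**The algorithm.** Form independent samples $E_1,\dots,E_k$ of $E$. The sample $E_j$ contains each edge independently with probability $r_j$, where $r_j=\beta_j^{-k}$ for $j<k$ and $r_k=1$.

Start from $y^0=0$ and $g_e^0=1/B$. For $j=1,\dots,k$, use Proposition 1 to solve the following equations, where $e=uv$:
$$
g^j_e=g^{j-1}_e\,\phi\big(\beta_j(1-y^j_u-y^j_v)\big),\qquad
x^j_e=\mathbf 1_{e\in E_j}\,g^j_e\,\rho(y^j_u)\rho(y^j_v),\qquad
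y^j_v=y^{j-1}_v+\sum_{e\ni v}x^j_e .
$$
Put $\tilde x_e=\sum_jx^j_e\,\rho(y^j_u)\rho(y^j_v)$. Form a graph $K$ by keeping each edge independently with probability $p_e=\min(1,R\tilde x_e)$. Delete all edges at vertices whose degree in $K$ exceeds $D$. Run the algorithm of Lemma 2 on what remains.

Since $y^k_v\le2$ for all $v$, and $G$ has a vertex cover of size $2\nu$,
$$
\sum_{j,e}x^j_e\le4\nu. \tag{6}
$$

**Step 1: Sensitivity.** Replace one indicator $\mathbf 1_{e\in E_i}$ by a parameter in $[0,1]$, and denote derivatives in this parameter by dots. They exist by Proposition 1(a) and the implicit function theorem. Put $U_j=\sum_{l\le j}\beta_l\|\dot y^l\|_1$, which vanishes for $j<i$.

Differentiate the level-$j$ equation. Since $|(\log\phi)'|\le1$ and loads are at most $2$, Proposition 1(a) gives
$$
\|\dot y^j\|_1\le\|\dot y^{j-1}\|_1+2\big(\mathbf 1_{j=i}+2U_{j-1}\big)\le2\cdot\mathbf 1_{j=i}+5U_{j-1}.
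$$
Thus $U_i\le2\beta_i$, and $U_j\le6\beta_iU_{j-1}$ for $j>i$. By the product rule, the level-$j$ summand of $\tilde x$ has derivative of $\ell_1$ norm at most $1+2U_j+2\|\dot y^j\|_1$. Switching the indicator therefore changes $\tilde x$ by $O_k(\beta_i^{k-i+1})$.

Run the algorithm on $G$ and $G-e$ with the same samples outside $e$. The expected $\ell_1$ change in $\tilde x$ is at most
$$
\sum_{i=1}^k r_i\,O_k(\beta_i^{k-i+1})=O_k(\beta_k).
$$
Sampling $K$ with shared uniform variables multiplies this by at most $R$, and degree truncation multiplies it by at most $2D+1$. We then pass between the two truncated graphs through their intersection, one edge at a time. By Lemma 2 this costs another factor $D^{O(1/\varepsilon)}$. The sensitivity is $O_k(\log^{(k)}n)$.

**Step 2: Little weight is overfull.** Call $(uv,j)$ *overfull* if $y^j_u+y^j_v>1+\varepsilon$. For every other pair, $\rho(y^j_u)\rho(y^j_v)\ge1/4$. Let $S_j=\mathbb E\sum_{e\in E}g^j_e$. The overfull edges at level $j$ have expected $g^j$-weight at most $e^{-\varepsilon\beta_j}S_{j-1}$.

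Fix all sampling decisions except whether $e\in E_j$. Let $g'$ and $g$ be the values of $g^j_e$ with and without $e$ in $E_j$. By Proposition 1(a), the two vectors $y^j$ differ by at most $2g'$ in $\ell_1$. Hence
$$
g\le\min\big(1,\ g'\exp(2\beta_jg')\big)\le\beta_jg',
$$
as one sees by treating $g'\le1/\beta_j$ and $g'>1/\beta_j$ separately. Using (6), we obtain
$$
S_j\le\frac{\beta_j}{r_j}\,\mathbb E\sum_{e\in E_j}g^j_e\le\beta_j^{k+1}\big(16\nu+e^{-\varepsilon\beta_j}S_{j-1}\big).
$$
Now $S_0\le|E|\le2n\nu$ and $e^{-\varepsilon\beta_j}=(\log^{(j-1)}n)^{-(k+2)}$. For large $n$, induction gives $e^{-\varepsilon\beta_j}S_{j-1}\le\varepsilon\nu/k$ and $S_j\le17\beta_j^{k+1}\nu$. So the total $x$-weight $Z$ of overfull pairs satisfies $\mathbb EZ\le\varepsilon\nu$.

**Step 3: A large fractional matching.** Fix the samples and a maximum matching $M$ of $G$. Let $M_0$ consist of the edges $uv\in M$ with $y^k_u+y^k_v<1$. Each such edge has $\tilde x_e\ge2^{-k}/(4B)$, and hence $p_e=1$.

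Let $x'_e$ be the sum of $x^j_e$ over the levels at which $e$ is not overfull. Let $z$ be a maximum fractional matching subject to $z_e\le2x'_e$ for $e\notin M_0$. By linear programming duality there is $d\in[0,1]^V$, with $d_u+d_v\ge1$ on $M_0$, such that
$$
|z|=\|d\|_1+\Pi,\qquad \Pi=\sum_{uv\in E}2x'_{uv}(1-d_u-d_v)_+ .
$$

Define the increasing function $a(t)=t/(t+\theta)$ for $t\ge0$. For every vertex $v$,
$$
\Gamma_v:=\sum_j(y^j_v-y^{j-1}_v)\,a(y^j_v)\ge\int_0^{y^k_v}a(t)\,dt\ge y^k_v-\theta\log(3/\theta)\ge y^k_v-4\zeta. \tag{7}
$$
We also claim that
$$
\sum_{j:\ y^j_v\le1+\varepsilon}(y^j_v-y^{j-1}_v)\,a(1+\varepsilon-y^j_v)\le1-18\zeta. \tag{8}
$$
To see this, put $b_j=\theta+(1+\varepsilon-y^j_v)_+$ for $0\le j\le k$, and $b_{k+1}=\theta$. The left side of (8) equals
$$
\sum_{j=1}^{k+1}(b_{j-1}-b_j)\Big(1-\frac\theta{b_j}\Big)=1+\varepsilon-\theta\sum_{j=1}^{k+1}\Big(\frac{b_{j-1}}{b_j}-1\Big).
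$$
The $k+1$ ratios have product at least $1/\theta$, so their mean is at least $e^3>20$. The expression is therefore at most $1+\varepsilon-19\zeta$, which proves (8).

If $(uv,j)$ is not overfull, then
$$
(1-d_u)\,a(y^j_u)\le d_v\,a(1+\varepsilon-y^j_v)+(1-d_u-d_v)_+ .
$$
Multiply by $x^j_{uv}$, and sum over these pairs in both orientations. Applying (8) and adding the overfull pairs gives
$$
\sum_v(1-d_v)\Gamma_v\le(1-18\zeta)\|d\|_1+\Pi+2Z.
$$

On the other hand, each $uv\in M$ satisfies
$$
(1-d_u)\Gamma_u+(1-d_v)\Gamma_v\ge(1-8\zeta)(1-d_u-d_v).
$$
This follows from (7) outside $M_0$, while on $M_0$ the right side is nonpositive. Summing over $M$ gives $\sum_v(1-d_v)\Gamma_v\ge(1-8\zeta)(\nu-\|d\|_1)$.

The two estimates together yield $(1-8\zeta)\nu\le(2-26\zeta)|z|+2Z$. By Step 2,
$$
\mathbb E|z|\ge\big(\tfrac12+\tfrac52\zeta-2\varepsilon\big)\nu. \tag{9}
$$

**Step 4: Rounding.** Keep the samples $E_j$ fixed. Put $\hat z_e=z_e\mathbf 1_{e\in K}/p_e$, with $\hat z_e=0$ if $p_e=0$. Outside $M_0$ we have $z_e\le\min(2k/B,\,8\tilde x_e)$, so $\hat z_e\le\xi:=\varepsilon^2/2$. On $M_0$ we have $\hat z_e=z_e$.

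If a vertex has $z$-load $\ell\le1$, then its $\hat z$-load has mean $\ell$ and variance at most $\xi\ell$. Since $(t-\varepsilon)_+\le t^2/(4\varepsilon)$, reducing all loads to at most $1+\varepsilon$ removes expected weight at most $\varepsilon|z|/4$.

Dividing by $1+\varepsilon$ now gives a fractional matching of $K$. Because $M_0$ is a matching, any $2s+1$ vertices span weight at most
$$
\min\big(s+\tfrac12,\ s+\xi s(2s+1)\big)\le(1+\varepsilon)s.
$$
Dividing by $1+\varepsilon$ once more and applying Edmonds' theorem gives $\mathbb E\,\nu(K)\ge(1-3\varepsilon)\,\mathbb E|z|$.

By (6), the expected number of vertices of degree above $D$ is at most $8R\nu/D\le\varepsilon\nu$. Deleting the edges at each such vertex lowers the matching number by at most one. Lemma 2 loses at most another $\varepsilon\nu$. With (9), the expected output size is at least
$$
\big(\tfrac12+\tfrac52\zeta-7\varepsilon\big)\nu\ge\big(\tfrac12+\zeta\big)\nu\ge\big(\tfrac12+2\theta\big)\nu.
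$$

**Running time.** The contraction in Appendix A.1 has factor $1-1/\mathrm{poly}(n)$, and errors grow by at most a polynomial factor from one level to the next. For fixed $k$ we can therefore sample $K$ within total variation distance $n^{-2}$ in polynomial time. This changes the ratio and the sensitivity by $o(1)$, so the ratio is at least $1/2+\theta$ for large $n$. ∎
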